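# A Short Stability Proof for the Gao–Liao Neural Network With Cocoercive or Convex Gradient Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract—** Gao and Liao proposed a neural network for variational inequalities with box, linear equality, and concave inequality constraints. Their main theorem assumes solvability, the Slater condition, and locally Lipschitz constraint gradients. It states that the network is Lyapunov stable and globally convergent when the projected mapping is $\gamma$-cocoercive on the equality set and the design parameter satisfies $0<\alpha<4\gamma$. This paper gives a shorter, self-contained proof under the same assumptions. The new step identifies the multiplier update with a projection onto the hypograph of the constraints. The vector field is then a multiple of the difference of two projections, and the decay of the energy follows from one identity in which no constraint function or multiplier occurs. The same identity covers gradients of differentiable convex functions for every $\alpha>0$.

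**Index Terms—** Convergence, hypograph, neural network, operator splitting, stability, variational inequality.

## I. INTRODUCTION

The problem studied here is to find $u^*\in\mathcal C$ with

$$(u-u^*)^TF(u^*)\ge 0\qquad\forall u\in\mathcal C \tag{1}$$

where $\mathcal C=\{u\in\Omega\mid g(u)\ge0,\ Du=d\}$. The set $\Omega=\{u\in\mathbb R^n\mid l_i\le u_i\le h_i\}$ is a box whose bounds may be infinite, and $D\in\mathbb R^{k\times n}$ has rank $k$, $0\le k<n$. The components of $g=(g_1,\dots,g_m)^T$ are concave on $\mathcal D=\{u\mid Du=d\}$ and continuously differentiable on an open convex set $\mathcal B\supseteq\mathcal D$. The mapping $F$ takes values in $\mathbb R^n$ and need only be defined on $\mathcal D$. If $F=\nabla f$ with $f$ convex on $\mathcal D$, the solutions of (1) are those of

$$\min\{f(u)\mid u\in\mathcal C\}. \tag{2}$$

Following earlier networks for nonlinear constraints [2], [3] and for equality and bound constraints [4], Gao and Liao [1] designed a model for (1) with $n+m$ state variables. Their main result [1, Th. 1] is its stability and convergence under cocoercivity, and [1, Th. 3] is the counterpart for (2). Their proof estimates the primal and multiplier equations separately and carries terms containing the constraint gradients through both estimates until they cancel. Its final convergence step is referred to an earlier paper. We know of no shorter proof in the literature.

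Related results come from operator splitting. Davis and Yin [5] introduced a method that combines two resolvents with a cocoercive mapping. Aragón-Artacho and Torregrosa-Belén [6] gave a direct convergence proof for step sizes below $4\gamma$. Abbas and Attouch [7] obtained the same range for the continuous forward–backward system. These results do not apply directly to the network of [1], whose trajectories can move away from its only equilibrium (Example 1).

This paper connects the two subjects as follows.

1. We show that the vector field of the network is a multiple of the Davis–Yin residual of two fixed convex sets, evaluated at the gradient of a strongly convex function (Lemma 1).
2. We deduce [1, Th. 1], with its original assumptions and all its conclusions, from one algebraic identity (Theorem 1).
3. We deduce [1, Th. 3] from the same identity, for every trajectory and without Lipschitz continuity of $\nabla f$ (Theorem 2).

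The representation in Lemma 1 is the contribution. The other ingredients are known. The energy functions are those of [1], written as Bregman distances [8] in the manner of mirror descent [9]. The identity and the square completion after it are those of [6, Lemma 3.2 and Th. 3.3]. Lifting constraints to epigraphs is a known splitting device [10]. Adding the objective to the energy goes back to Antipin [11], and the closing argument is of Opial type [12]. No result of [1]–[12] is assumed below.

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the Euclidean projection onto $\Omega$, $(\cdot)^+$ for the componentwise positive part, and $g'(u)=[\nabla g_1(u),\dots,\nabla g_m(u)]$. For any inner product $\langle\cdot,\cdot\rangle$, the projection $p=\Pi_S(w)$ onto a nonempty closed convex set $S$ is characterized by

$$p\in S,\qquad \langle w-p,\,c-p\rangle\le0\quad\forall c\in S. \tag{3}$$

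If also $p'=\Pi_S(w')$, adding two instances of (3) gives

$$\langle (w-w')-(p-p'),\,p-p'\rangle\ge0. \tag{4}$$

*Definition 1:* A mapping $G$ is cocoercive on $\mathcal D$ with constant $\gamma>0$ if $(u-v)^T[G(u)-G(v)]\ge\gamma\|G(u)-G(v)\|^2$ for all $u,v\in\mathcal D$.

*Definition 2:* A trajectory is a solution on a maximal interval $[0,\tau)$. A network is Lyapunov stable if, for each equilibrium $z^*$ and each $\varepsilon>0$, all trajectories starting close enough to $z^*$ stay within distance $\varepsilon$ of it. It is globally asymptotically stable if, in addition, all trajectories converge to the same equilibrium.

The standing assumptions are those of [1].

*Assumptions:*

1. The solution set $\mathcal C^*$ of (1) is nonempty.
2. $g'$ is locally Lipschitz continuous on $\mathcal B$.
3. Some $u'\in\mathcal D$ satisfies $g(u')>0$ and $l_i<u_i'<h_i$ for all $i$.

Besides (3), three textbook facts are used.

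- **(F1)** Suppose a differentiable convex function $c_0$ on an affine space is minimized subject to finitely many differentiable convex constraints $c_j\le0$, which all hold strictly at some common point. At a minimizer there are $\theta_j\ge0$ with $\theta_jc_j=0$ and $\nabla c_0+\sum_j\theta_j\nabla c_j=0$, the gradients being taken within that space [13, Ths. 28.2 and 28.3].
- **(F2)** A differentiable convex function on $\mathbb R^n$ has a continuous gradient [13, Cor. 25.5.1].
- **(F3)** A continuous vector field on $\mathbb R^N$ has a trajectory from each point, and every bounded trajectory has $\tau=+\infty$. The trajectory is unique if the field is locally Lipschitz [14, Ch. II].

Section II recalls the network and rewrites it, and Section III states the stability theorems. Section IV gives two examples, and Section V concludes. All proofs are in the Appendix.

## II. NEURAL NETWORK MODEL

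Let $P=I-D^T(DD^T)^{-1}D$ and $s=D^T(DD^T)^{-1}d$, with $P=I$ and $s=0$ if $k=0$. Then $P=P^T=P^2$, and $u=Px+s$ is the Euclidean projection of $x$ onto $\mathcal D$. Hence

$$P(y-u)=y-u,\qquad (x-u)^T(y-u)=0\qquad\forall y\in\mathcal D. \tag{5}$$

For a state $z=(x,\lambda)\in\mathbb R^n\times\mathbb R^m$, put

$$\tilde\lambda=[\lambda-g(u)]^+,\qquad \tilde x=P_\Omega\big[2u-x-P(\alpha F(u)-g'(u)\tilde\lambda)\big]. \tag{6}$$

With constants $\alpha,\rho>0$, the network [1, (10)–(11)] reads as follows.

*State Equation:*

$$\frac{dx}{dt}=2\rho(\tilde x-u),\qquad \frac{d\lambda}{dt}=\rho(\tilde\lambda-\lambda). \tag{7}$$

*Output Equation:*

$$u=Px+s. \tag{8}$$

Its set of equilibria is denoted by $\mathcal K^*$.

To absorb the factor 2 in (7), we give the state space the inner product

$$\langle(x,\lambda),(x',\lambda')\rangle=x^Tx'+2\lambda^T\lambda' \tag{9}$$

with norm $|\cdot|$. From now on, projections $\Pi$ and gradients of functions of $z$ refer to (9). Define

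$$\varphi(z)=\tfrac12\|z\|^2+\tfrac12\|\tilde\lambda\|^2. \tag{10}$$

The second term is convex and continuously differentiable. Indeed, each $\lambda_i-g_i(Px+s)$ has both properties, and so does the nondecreasing function $t\mapsto(t^+)^2$. By the chain rule, the gradient of $\varphi$ is

$$w=\Big(x-Pg'(u)\tilde\lambda,\ \tfrac12(\lambda+\tilde\lambda)\Big). \tag{11}$$

Finally, let $a=(\alpha PF(u),0)$ and

$$\mathcal H=\{(y,r)\in\mathcal D\times\mathbb R^m\mid 2r\le g(y)\},\qquad \mathcal L=\Omega\times\{0\}. \tag{12}$$

The set $\mathcal H$ is the hypograph of $g/2$ over $\mathcal D$. Both sets are closed and convex, and $\mathcal H\cap\mathcal L=\mathcal C\times\{0\}$.

*Lemma 1:* For every state $z$,

$$p:=\Pi_{\mathcal H}(w)=\Big(u,\ \tfrac12(\lambda-\tilde\lambda)\Big),\qquad q:=\Pi_{\mathcal L}(2p-w-a)=(\tilde x,0). \tag{13}$$

Consequently, (7) is the equation

$$\frac{dz}{dt}=2\rho\,(q-p). \tag{14}$$

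*Proof:* See the Appendix.

*Lemma 2:* The following statements hold.

1. If $z\in\mathcal K^*$, then $Px+s\in\mathcal C^*$.
2. Every point of $\mathcal C^*$ is the output of some $z\in\mathcal K^*$. In particular, $\mathcal K^*\neq\emptyset$.

*Proof:* See the Appendix.

*Remark 1:* Projection onto $\mathcal H$ has no closed form in general. It is explicit in (13) because $w$ is built from a point of $\mathcal H$ and a normal vector at that point. As a function of $w$, the difference $q-p$ is the residual of the method in [5]. Lemma 2 corresponds to [1, Lemma 1], and its second part uses the construction given there.

## III. STABILITY ANALYSIS

Fix $z^*\in\mathcal K^*$, and let a star mark values at $z^*$. The energy is

$$V(z)=\varphi(z)-\varphi(z^*)-\langle w^*,z-z^*\rangle. \tag{15}$$

It vanishes at $z^*$ and has gradient $w-w^*$. The first term of (10) contributes exactly $\frac12\|z-z^*\|^2$ to $V$. The second term is convex, so its contribution is nonnegative. Thus

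$$V(z)\ge\tfrac12\|z-z^*\|^2. \tag{16}$$

### A. Asymmetric Mappings

*Theorem 1 (Gao and Liao [1, Th. 1]):* Under Assumptions 1–3, let $PF$ be cocoercive on $\mathcal D$ with constant $\gamma$, and let $0<\alpha<4\gamma$. Then network (7)–(8) is Lyapunov stable. From each $z^0\in\mathbb R^{n+m}$ there is a unique trajectory. It exists for all $t\ge0$ and converges to a point of $\mathcal K^*$, and its output converges to a solution of (1). If $\mathcal K^*$ is a single point, the network is globally asymptotically stable.

*Proof:* See the Appendix.

*Remark 2:* Expanding (15) gives the function $V_1$ of [1, (26)]. The simplification lies in showing that it decreases, a step in which $g$, $g'$, $\lambda$, and $\tilde\lambda$ no longer appear. Table I compares the two arguments.

**TABLE I. Comparison of the two proofs**

| Step | Proof in [1] (its equation numbers) | Present proof |
|---|---|---|
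| Constraint terms | Two tangent inequalities and complementarity at $z^*$, in (25) | One tangent inequality, with no reference to $z^*$ |
| Decay of the energy | Block estimates (24) and (25), recombined in (27) | One identity and a completed square |
| Equilibria solve the problem | Reconstruction of multipliers and optimality conditions | Sum of two projection inequalities |
| Convergence | Referred to an earlier paper | Proved directly, with no invariance principle |

### B. Optimization Problems

*Theorem 2:* Under Assumptions 1–3, let $F=\nabla f$, where $f$ is differentiable on $\mathcal B$ and convex on $\mathcal D$, and let $\alpha>0$. Then network (7)–(8) is Lyapunov stable and has a trajectory from each initial point. Every trajectory exists for all $t\ge0$ and converges to a point of $\mathcal K^*$, and its output converges to a solution of (2). If $\mathcal K^*$ is a single point, the network is globally asymptotically stable.

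*Proof:* See the Appendix.

*Remark 3:* The case $\alpha=1$ contains [1, Th. 3]. The proof given there infers local Lipschitz continuity of $\nabla f$ from convexity and differentiability, which is not valid in general (Example 2). Theorem 2 avoids this step by treating every trajectory. We assert uniqueness of trajectories only when $P\nabla f$ is locally Lipschitz on $\mathcal D$, in which case (F3) gives it.

*Remark 4:* The shape of $\Omega$ and the Slater condition are used only in part 2 of Lemma 2. Both theorems therefore hold for any closed convex $\Omega$ for which $\mathcal K^*\ne\emptyset$.

## IV. ILLUSTRATIVE EXAMPLES

The first example illustrates Lemma 1 and shows that the squared distance to an equilibrium cannot replace (15).

*Example 1:* Take $n=m=1$, $k=0$, $\Omega=[0,+\infty)$, $F\equiv1$, $g(u)=1-6u$, and $\alpha=1$. Theorem 1 applies, and the only equilibrium is $z^*=0$. At $z=(1,1)$ we have $\tilde\lambda=6$, $\tilde x=0$, and $dz/dt=\rho(-2,5)$. Both squared distances increase there:

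$$\frac{d}{dt}\|z\|^2=6\rho,\qquad \frac{d}{dt}|z|^2=16\rho.$$

On the other hand, $w=(37,7/2)$, $p=(1,-5/2)$, and $q=w^*=0$. The point $p$ lies on the boundary of $\mathcal H=\{6y+2r\le1\}$, and $w-p=6(6,1)$ is an outward normal for (9). The energy decreases, since $dV/dt=2\rho\langle w,q-p\rangle=-39\rho$.

*Example 2:* Take $n=1$, $m=k=0$, $\Omega=\mathbb R$, $\alpha=1$, and $f(u)=\frac23|u|^{3/2}$. This function is convex and differentiable. The network is $dx/dt=-2\rho\,\mathrm{sgn}(x)|x|^{1/2}$, whose right-hand side is not Lipschitz near the solution $0$. Theorem 2 still applies, in agreement with the formula $|x(t)|^{1/2}=(|x(0)|^{1/2}-\rho t)^+$.

## V. CONCLUSION

The Gao–Liao network moves along the difference of two projections, one onto the hypograph of the constraints and one onto the box. In this form, its stability and convergence under Assumptions 1–3 follow from a single identity. The argument covers both a $\gamma$-cocoercive $PF$ with $\alpha<4\gamma$ and the gradient of a convex function with any $\alpha>0$. Since the hypograph is convex without any smoothness of $g$, the representation may also be useful for nonsmooth constraints.

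## APPENDIX

*Proof of Lemma 1:* Let $p=(u,\frac12(\lambda-\tilde\lambda))$. Componentwise, $\lambda-\tilde\lambda=\min\{\lambda,g(u)\}$, and this minimum is $g_i(u)$ whenever $\tilde\lambda_i>0$. Hence $p\in\mathcal H$ and $\tilde\lambda^T(\lambda-\tilde\lambda)=\tilde\lambda^Tg(u)$.

By (11), $w-p=(x-u-Pg'(u)\tilde\lambda,\ \tilde\lambda)$. For $c=(y,r)\in\mathcal H$, relations (5) and (9) give

$$\langle w-p,c-p\rangle=\tilde\lambda^T\big[2r-g(u)-g'(u)^T(y-u)\big]\le0$$

because $\tilde\lambda\ge0$ and, by concavity, $2r\le g(y)\le g(u)+g'(u)^T(y-u)$. So $p=\Pi_{\mathcal H}(w)$ by (3).

The first block of $2p-w-a$ is the argument of $P_\Omega$ in (6), so $q=(\tilde x,0)$. Substituting $p$ and $q$ into (14) gives (7). ∎

*Proof of Lemma 2:* 1) At an equilibrium, $p=q\in\mathcal H\cap\mathcal L$, so $p=(u,0)$ with $u\in\mathcal C$. For $y\in\mathcal C$ and $c=(y,0)$, applying (3) to both sets gives

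$$\langle w-p,c-p\rangle\le0,\qquad\langle p-w-a,c-p\rangle\le0.$$

Adding these and using (5), we get $0\le\langle a,c-p\rangle=\alpha(y-u)^TF(u)$.

2) A point $u\in\mathcal C^*$ minimizes $y\mapsto\alpha F(u)^Ty$ over $\mathcal C$. By Assumption 3, we may apply (F1) in $\mathcal D$, where the gradient is $P\nabla$, to the constraints $-g_i\le0$ and the finite bounds. This yields $\lambda\ge0$ and $\nu\in\mathbb R^n$ with

$$\lambda^Tg(u)=0,\qquad P[\alpha F(u)-g'(u)\lambda+\nu]=0$$

where $\nu_i>0$ only if $u_i=h_i$, and $\nu_i<0$ only if $u_i=l_i$. Put $x=u-(I-P)\nu$. Then $Px+s=u$, $\tilde\lambda=\lambda$, and $\tilde x=P_\Omega(u+\nu)=u$. Thus $(x,\lambda)\in\mathcal K^*$. ∎

*Proof of Theorem 1:* Cocoercivity makes $PF$ Lipschitz on $\mathcal D$, and projections are nonexpansive by (4). With Assumption 2, the field in (7) is locally Lipschitz, so (F3) gives a unique trajectory from $z^0$.

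*Step 1 (decay of the energy).* Take any $z^*\in\mathcal K^*$, which is nonempty by Lemma 2. Let $\Delta$ denote the value at $z$ minus the value at $z^*$, and put $e=q-p$. Since $q^*=p^*$, we have $e=\Delta q-\Delta p$. Apply (4) to the two projections in (13) and add:

$$\begin{aligned}0&\le\langle\Delta w-\Delta p,\Delta p\rangle+\langle2\Delta p-\Delta w-\Delta a-\Delta q,\Delta q\rangle\\&=-\langle\Delta w,e\rangle-|e|^2-\langle\Delta a,e\rangle-\langle\Delta a,\Delta p\rangle.\end{aligned} \tag{17}$$

Cocoercivity says that $\langle\Delta a,\Delta p\rangle\ge(\gamma/\alpha)|\Delta a|^2$. Completing the square gives

$$\langle\Delta a,e\rangle+\frac\gamma\alpha|\Delta a|^2\ge-\frac{\alpha}{4\gamma}|e|^2.$$

With $\kappa=1-\alpha/(4\gamma)>0$, it follows from (14) and (17) that

$$\frac{dV}{dt}=2\rho\langle\Delta w,e\rangle\le-2\rho\kappa|e|^2. \tag{18}$$

*Step 2 (stability and convergence).* By (16) and (18), $\|z(t)-z^*\|^2\le2V(z^0)$. The trajectory is therefore bounded and exists for all $t\ge0$. Since $V(z^0)\to0$ as $z^0\to z^*$ and $z^*$ was arbitrary, every equilibrium is stable.

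Integrating (18) gives $\int_0^\infty|e|^2dt<\infty$. Hence there are times $t_j\to\infty$ at which $e\to0$ and, after passing to a subsequence, $z(t_j)\to\hat z$. By continuity of $e$, the point $\hat z$ is an equilibrium. It is stable and the trajectory comes arbitrarily close to it, so $z(t)\to\hat z$.

By Lemma 2, $u(t)\to P\hat x+s\in\mathcal C^*$. If $\mathcal K^*$ is a single point, all trajectories have this limit, which is the last assertion. ∎

*Proof of Theorem 2:* The function $z\mapsto\alpha f(Px+s)$ is convex and differentiable, with gradient $a$. By (F2), the field in (7) is continuous, so trajectories exist by (F3).

Define $V$ by (15) with $\varphi+\alpha f(Px+s)$ in place of $\varphi$ and $w^*+a^*$ in place of $w^*$. The added function is convex, so (16) still holds, and the gradient of $V$ is now $\Delta w+\Delta a$. Convexity and (5) also give

$$\langle\Delta a,\Delta p\rangle=\alpha(u-u^*)^T[\nabla f(u)-\nabla f(u^*)]\ge0.$$

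Relation (17) used no property of $F$, so along every trajectory

$$\frac{dV}{dt}=2\rho\langle\Delta w+\Delta a,e\rangle\le-2\rho|e|^2.$$

Step 2 above did not use uniqueness of trajectories, and it applies with $\kappa=1$. The limit $\hat u$ of the output lies in $\mathcal C^*$. Hence $f(y)\ge f(\hat u)+(y-\hat u)^T\nabla f(\hat u)\ge f(\hat u)$ for all $y\in\mathcal C$. ∎
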